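# A Short Completeness Proof for the Logic of Upper Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella gave a sound and complete axiomatization of a propositional logic of linear inequalities between upper probabilities. Their completeness proof rests on a representation theorem of Anger and Lembcke and on a Ramsey-theoretic finiteness argument. We prove the same theorem, for the same axioms and with arbitrary real coefficients, using neither. The only tool is Fourier's elimination of variables, which we prove in a paragraph.

## 1 INTRODUCTION

An agent who cannot settle on one probability measure may keep a set of them, and report for each event its *upper probability*, the supremum of the values that the measures give it. Not every report can arise in this way. Suppose that exactly one of three horses will win a race, and the agent says of each horse that its upper probability of losing is .6. Whatever happens, two horses lose. So under any measure the three probabilities of losing sum to 2, and the upper probabilities cannot sum to 1.8.

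Halpern and Pucella [2001, 2002] show that counting arguments like this one, together with reasoning about linear inequalities, prove everything that is valid in their logic of upper probabilities. This is their main result (their Theorem 4.2). Its proof has three stages:

1. A theorem of Anger and Lembcke [1985] characterizes upper probabilities by an infinite family of counting inequalities.
2. A Ramsey-theoretic argument shows that on a finite space finitely many of these inequalities suffice.
3. A formula is put in disjunctive normal form and rewritten in terms of all $2^{2^N}$ events over its $N$ primitive propositions, so that the characterization applies.

In this paper, we replace the first two stages by one calculation, which also makes the third unnecessary. We write down the inequalities saying that an unknown measure respects the proposed upper probabilities and attains one of them. We then eliminate the unknown measure by adding inequalities together. Finitely many inequalities remain, and each is already an instance of the counting axiom: the multipliers used in the addition are the parameters of the axiom.

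The ingredients have a long history. The elimination method is due to Fourier and Motzkin (see [Schrijver 1986]), and the idea of eliminating the unknown probabilities of atoms goes back to Boole [1854]. For a single probability measure, Abramsky and Hardy [2012] use elimination to obtain complete sets of logical Bell inequalities, and Ibeling, Icard, Mierzewski, and Mossé [2023] use it to prove a completeness theorem. Choosing one attaining measure per event is the idea behind Schmeidler's [1972] exact games, and behind Halpern and Pucella's own small-model theorem.

It is also known that finitely many linear constraints describe upper probabilities on a finite space. The closest work is that of Quaeghebeur [2010, 2013], building on [Walley 1991, Appendix A]; for exact games, see [Lohmann, Borm, and Herings 2012]. One could base a completeness proof on such a description. With that of [Quaeghebeur 2010], the proof would need the lower envelope theorem, a reduction to linearly independent families, and a conversion to integer covers. Our contribution is the observation that a single elimination gives the representation, the finiteness, and the exact form of the axiom all at once.

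Section 2 carries out the elimination. Section 3 recalls the logic, and Section 4 proves soundness and completeness. These sections rely on no outside result. In Section 5 we use two standard facts from linear programming to recover Halpern and Pucella's other theorem, that satisfiability is NP-complete for formulas with integer coefficients.

## 2 CHARACTERIZING UPPER PROBABILITIES BY ELIMINATION

Let $\Sigma$ be an algebra of subsets of a nonempty set $\Omega$, and let $\mathcal P$ be a nonempty set of finitely additive probability measures on $\Sigma$. The upper probability of $A\in\Sigma$ is $\mathcal P^*(A)=\sup\{\mu(A):\mu\in\mathcal P\}$. We write $1_A$ for the indicator function of $A$. Natural numbers include 0.

Fix sets $A_1,\dots,A_r\in\Sigma$, and associate a variable $x_j$ with $A_j$. A *cover inequality* is an inequality

$$\sum_{j=1}^r c_jx_j-nx_i\ \ge\ k,\tag{1}$$

where $1\le i\le r$ and $c_1,\dots,c_r,n,k$ are natural numbers such that

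$$\sum_{j=1}^r c_j1_{A_j}(w)-n1_{A_i}(w)\ \ge\ k\qquad\text{for all }w\in\Omega.\tag{2}$$

Condition (2) says that if we take $c_j$ copies of each $A_j$, then every point is covered at least $k$ times, and every point of $A_i$ at least $k+n$ times. Such a family is an $(n,k)$-cover in the sense of Anger and Lembcke.

**Lemma 2.1:** *The values $x_j=\mathcal P^*(A_j)$ satisfy every cover inequality.*

**Proof:** For $\mu\in\mathcal P$, taking expectations in (2) gives
$$k+n\mu(A_i)\le\sum_jc_j\mu(A_j)\le\sum_jc_j\mathcal P^*(A_j).$$
Now take the supremum over $\mu$. ∎

For the converse we use Fourier's method. By a *combination* of inequalities $g_1\ge0,\dots,g_s\ge0$ we mean an inequality $a_1g_1+\dots+a_sg_s\ge0$, where $a_1,\dots,a_s$ are natural numbers.

**Lemma 2.2:** (Fourier) *Let $S$ be a finite set of inequalities $g\ge0$, where each $g$ is an affine function, with integer coefficients, of two lists of variables $x$ and $y$. There is a finite set $S'$ of combinations of members of $S$, involving only $x$, such that every real solution $x$ of $S'$ extends to a real solution $(x,y)$ of $S$.*

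**Proof:** A combination of combinations is a combination, so by induction we may assume that $y$ is a single variable. After multiplying the inequalities by positive integers, we may assume that every nonzero coefficient of $y$ is $\pm d$, for one integer $d>0$. Each inequality involving $y$ then reads $dy-u\ge0$ or $v-dy\ge0$, where $u$ and $v$ depend only on $x$. Let $S'$ consist of the inequalities not involving $y$, together with all the sums $v-u\ge0$ of one inequality of each kind. At a solution of $S'$, every $u$ is at most every $v$. There are finitely many of each (possibly none), so some real $z$ is at least every $u$ and at most every $v$. Take $y=z/d$. ∎

The next theorem is the heart of the proof. The sets in it need not be distinct, and need not form an algebra.

**Theorem 2.3:** *Let $\Omega$ be finite and nonempty, and let $A_1,\dots,A_r\subseteq\Omega$, with $A_1=\Omega$. There is a finite set $C$ of cover inequalities with the following property. If $x\in\mathbb R^r$ satisfies $C$ and $x_1=1$, then there is a set $\mathcal P=\{\mu_1,\dots,\mu_r\}$ of probability measures on $2^\Omega$ such that $\mathcal P^*(A_j)=x_j$ for all $j$.*

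**Proof:** Take a variable $y_w$ for each $w\in\Omega$, and write $y(A)$ for $\sum_{w\in A}y_w$. For $i=1,\dots,r$, let $S_i$ be the following system. The last column names the multipliers in a combination of its members.

$$\begin{array}{rll|l}
x_j-y(A_j)&\ge0&\quad(j=1,\dots,r)\quad&\ c_j\\
y(A_i)-x_i&\ge0&&\ n\\
y(\Omega)-1&\ge0&&\ k\\
y_w&\ge0&\quad(w\in\Omega)&\ d_w
\end{array}$$

Apply Lemma 2.2 to obtain $S_i'$, and let $C=S_1'\cup\dots\cup S_r'$. Being a combination, each member of $S_i'$ has the form

$$\sum_jc_jx_j-nx_i-k\ +\ \sum_{w\in\Omega}\Big(d_w+k+n1_{A_i}(w)-\sum_jc_j1_{A_j}(w)\Big)y_w\ \ge\ 0.$$

It involves only $x$, so the coefficient of every $y_w$ is 0. What remains is (1). Since $d_w\ge0$, the vanishing of these coefficients gives (2). Thus $C$ is a finite set of cover inequalities.

Suppose that $x$ satisfies $C$ and $x_1=1$. For each $i$, extend $x$ to a solution $(x,y)$ of $S_i$, and put $\mu_i(A)=y(A)$. This is a probability measure, because $y_w\ge0$ and $1\le y(\Omega)\le x_1=1$. The first two rows of $S_i$ show that $\mu_i(A_j)\le x_j$ for all $j$, with equality when $j=i$. Hence $\max_i\mu_i(A_j)=x_j$ for all $j$. ∎

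To illustrate, let $\Omega=\{a,b,c\}$ be the possible winners of the race, and let $A_2,A_3,A_4$ be the events that $a,b,c$, respectively, lose. Add the inequalities $x_2-y_b-y_c\ge0$, $x_3-y_a-y_c\ge0$, and $x_4-y_a-y_b\ge0$ to two copies of $y_a+y_b+y_c-1\ge0$. The unknown measure cancels, leaving $x_2+x_3+x_4\ge2$.

## 3 THE LOGIC

The language, semantics, and axioms are those of [Halpern and Pucella 2001], which adapts [Fagin, Halpern, and Megiddo 1990].

*Propositional formulas* $\varphi,\psi,\dots$ are built from primitive propositions and *true* using $\wedge$ and $\neg$, with *false* standing for $\neg\mathit{true}$. A *basic likelihood formula* has the form
$$\theta_1l(\varphi_1)+\dots+\theta_sl(\varphi_s)\ge\alpha,$$
where $s\ge1$ and $\theta_1,\dots,\theta_s,\alpha$ are real. *Likelihood formulas* are built from the basic ones using $\wedge$ and $\neg$. The other connectives, and the relations $\le$, $<$, $>$, and $=$, are abbreviations.

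An *upper probability structure* $M=(\Omega,\Sigma,\mathcal P,\pi)$ consists of $\Omega$, $\Sigma$, and $\mathcal P$ as in Section 2, and a truth assignment $\pi(w)$ for each $w\in\Omega$. The set $[\![\varphi]\!]_M$ of worlds where $\varphi$ is true is required to lie in $\Sigma$. Both $\Omega$ and $\mathcal P$ may be infinite. We write $M\models f$ if $f$ is true when each $l(\varphi)$ is given the value $\mathcal P^*([\![\varphi]\!]_M)$. A formula is *valid* if it holds in every structure, and *satisfiable* if it holds in some structure.

The system $\mathbf{AX}^{up}$ has the following axioms and rule.

**Taut.** Every likelihood formula that is an instance of a propositional tautology.

**MP.** From $f$ and $f\Rightarrow g$, derive $g$.

**Ineq.** Every formula obtained by substituting terms $l(\varphi_j)$ for the variables $x_j$ in a Boolean combination of linear inequalities that holds for all real values of its variables.

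**L1.** $l(\mathit{false})=0$.

**L2.** $l(\mathit{true})=1$.

**L3.** $l(\varphi)\ge0$.

**L4.** $l(\psi_1)+\dots+l(\psi_m)-nl(\varphi)\ge k$, for natural numbers $m,n,k$, provided that
$$\bigvee_{|J|=k}\ \bigwedge_{j\in J}\psi_j\qquad\text{and}\qquad\varphi\Rightarrow\bigvee_{|J|=k+n}\ \bigwedge_{j\in J}\psi_j$$
are tautologies, where $J$ ranges over subsets of $\{1,\dots,m\}$.

**L5.** $l(\varphi)=l(\psi)$, provided that $\varphi\Leftrightarrow\psi$ is a tautology.

The list $\psi_1,\dots,\psi_m$ in **L4** may contain repetitions. The proviso says that every truth assignment makes at least $k$ entries of the list true, and at least $k+n$ if it makes $\varphi$ true. This is condition (2), with truth assignments as the points.

## 4 SOUNDNESS AND COMPLETENESS

**Theorem 4.1:** [Halpern and Pucella 2001] *A likelihood formula is provable in $\mathbf{AX}^{up}$ if and only if it is valid in upper probability structures.*

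**Proof:** Axiom **L4** is valid by Lemma 2.1. The other axioms are valid by the definitions, and **MP** preserves validity. This proves soundness.

For completeness, let $f$ be valid. Let $\varphi_1$ be *true*, and let $\varphi_2,\dots,\varphi_r$ be the other formulas to which $l$ is applied in $f$. Let $\Omega$ be the finite, nonempty set of truth assignments to the primitive propositions in $f$, and let $A_j\subseteq\Omega$ consist of those that satisfy $\varphi_j$. Take $C$ from Theorem 2.3. Let $h$ be the conjunction of $x_1=1$ and the members of $C$, with $l(\varphi_j)$ substituted for each $x_j$.

*The formula $h$ is provable.* Its first conjunct is **L2**. Any other conjunct comes from a cover inequality (1). By (2), axiom **L4** applies to $\varphi=\varphi_i$ and the list containing $c_j$ copies of each $\varphi_j$. Collecting equal terms by **Ineq** and **MP** gives the conjunct.¹ Then **Taut** and **MP** give $h$.

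*The formula $h\Rightarrow f$ is an instance of* **Ineq**. Give the terms $l(\varphi_1),\dots,l(\varphi_r)$ arbitrary real values $x_1,\dots,x_r$ that make $h$ true. Theorem 2.3 supplies $\mathcal P$ with $\mathcal P^*(A_j)=x_j$ for all $j$. Let $M=(\Omega,2^\Omega,\mathcal P,\pi)$, where $\pi(w)$ extends $w$ by making all other primitive propositions false. Then $[\![\varphi_j]\!]_M=A_j$, so $l(\varphi_j)$ has the value $x_j$ in $M$. Since $f$ is valid, $M\models f$. That is, the values $x_1,\dots,x_r$ make $f$ true.

By **MP**, $f$ is provable. ∎

The derivation does not use **L1**, **L3**, or **L5**, and it applies $l$ only to *true* and to the formulas to which $l$ is applied in $f$. The formula $h$ does not depend on the coefficients of $f$, which is why real coefficients need no special treatment.

---

¹ Nothing depends on allowing $m$, $n$, or $k$ to be 0 in **L4**. We can append *true* and $\varphi_i$ to the list and increase both $k$ and $n$ by 1. The proviso still holds, and the conjunct follows from this instance using **L2** and **Ineq**.

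## 5 DECISION PROCEDURE

The systems $S_i$ also yield the complexity of satisfiability. The argument is a version of the small-model argument of [Fagin, Halpern, and Megiddo 1990; Halpern and Pucella 2001], and we claim no novelty for it. It uses two standard facts (see [Schrijver 1986]):

- *Carathéodory's theorem.* A nonnegative linear combination of vectors in $\mathbb R^r$ is a nonnegative linear combination of at most $r$ of them.
- *Khachiyan's theorem.* Linear programs with rational data can be solved in polynomial time.

**Theorem 5.1:** [Halpern and Pucella 2001] *Satisfiability of likelihood formulas with integer coefficients, written in binary, is NP-complete.*

**Proof:** The map $\varphi\mapsto(l(\varphi)>0)$ reduces propositional satisfiability to this problem, so it is NP-hard.

For membership in NP, given $f$, define $\varphi_j$, $\Omega$, $A_j$, and $h$ as in Section 4. Guess a set $W\subseteq\Omega$ of at most $r^2$ truth assignments, and guess truth values for the basic likelihood formulas in $f$ that make $f$ true. Accept if the following constraints have a common real solution:

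- each basic formula of $f$, or its negation, as guessed, with $x_j$ in place of $l(\varphi_j)$;
- $x_1=1$;
- the systems $S_1,\dots,S_r$ for the space $W$ and the sets $A_j\cap W$, each with its own copy of the variables $y_w$.

This system has polynomial size. To test it in polynomial time, replace each strict inequality $t<\alpha$ by $t+\varepsilon\le\alpha$, add $\varepsilon\le1$, and check that the result is feasible and that the maximum of $\varepsilon$ is positive.

A solution gives a structure on $W$ satisfying $f$, by the last paragraph of the proof of Theorem 2.3. Conversely, suppose that $M\models f$, and let $x_j$ be the value of $l(\varphi_j)$ in $M$. Since $h$ is provable, $M\models h$. So each $S_i$ has a solution $(x,\mu_i)$ over $\Omega$. The vector $(\mu_i(A_j))_{j\le r}$ is a nonnegative linear combination of the vectors $(1_{A_j}(w))_{j\le r}$, for $w\in\Omega$. By Carathéodory's theorem, we may take $\mu_i$ to be supported on at most $r$ points without changing any $\mu_i(A_j)$, including the total mass $\mu_i(A_1)$. The algorithm accepts when it guesses the union of these supports and the truth values that hold in $M$. ∎

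## 6 CONCLUSION

The instances of **L4** needed for completeness are what remains of the conditions "$\mu$ is a probability measure, lies below the given values, and attains one of them" once $\mu$ has been eliminated. Elimination takes finitely many steps and uses only natural-number multipliers, so its output can be written directly in the logic.

The two results behind the original proof follow, for finite spaces, from the same calculation. Letting $A_1,\dots,A_r$ list an entire algebra in Lemma 2.1 and Theorem 2.3 gives the finite case of Anger and Lembcke's theorem. Taking the largest of the numbers $\sum_jc_j$, $n$, and $k$ that occur in $C$, over the finitely many algebras on a set of a given size, gives the constants in Halpern and Pucella's Theorem 2.4. We have made no attempt to keep $C$ small. Irredundant descriptions are studied by Quaeghebeur [2013] and by Studený and Kratochvíl [2021].
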